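# Where the polynomial least-squares Critic of integral reinforcement learning converges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integral reinforcement learning evaluates a policy by minimizing, over a training region $\Omega$, the squared Bellman residual accumulated during an interval of length $T$. We ask at which states the resulting Critic converges as its polynomial degree grows. We consider one evaluation step, with exact integrals, for a nonlinear system under a locally exponentially stabilizing policy. Let $\Omega_T$ be the set of states whose samples $x(0),x(T),x(2T),\dots$ all lie in $\Omega$. For smooth data the Critic converges almost everywhere on $\Omega_T$. For analytic dynamics, an arbitrarily small random smooth perturbation of the running cost makes it diverge exponentially at almost every other state of a prescribed compact part of the region of attraction, although the residual tends to zero. For analytic dynamics and convex $\Omega$, convergence on $\Omega$ for all analytic costs holds if and only if the time-$T$ map sends $\Omega$ into itself. In state dimension $n$, a cost function of class $C^k$ with $k\ge n/2+2$ ensures that the improved policy stabilizes the origin for large degree. This requirement on $k$ is optimal in every even dimension.

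*Keywords:* Policy iteration; Integral reinforcement learning; Least squares; Invariant sets; Runge phenomenon

## 1. Introduction

A learning controller can record data only in a bounded part of the state space, while the cost of a policy depends on the whole future of each trajectory. The Bellman equation connects the two by expressing the cost at one state through the cost at a later state. When the later state lies outside the training region, the connection rests on the function approximator alone.

Beard, Saridis, and Wen (1997) carried out policy evaluation by Galerkin's method, and Abu-Khalaf and Lewis (2005) by least squares. Vrabie and Lewis (2009) applied least squares to an integral form of the Bellman equation, which does not involve the internal dynamics. They choose $T$ so that the initial policy maps $\Omega$ into itself over one interval. They then state that, for a continuously differentiable cost function, the Critic converges and the improved policy becomes admissible as neurons are added. In their simulations the sample time is regarded as immaterial.

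Their proof passes from small residuals to small weights through the equivalence of norms on a finite-dimensional space. The constants in that equivalence depend on the number of neurons, so the argument does not justify the limit.

Later work addresses neighboring issues. Wallace and Si (2024) reported severe ill-conditioning of continuous-time learning methods, and Cao and Pan (2024) analyzed quadrature errors. You, Molu, and Abraham (2025) showed that residual minimization can select unwanted solutions of the Bellman equation. Mou and Zhu (2024) obtained approximation guarantees for discounted diffusions. Liu (2026) derived error bounds from verified pointwise bounds on the residual. Closest to our subject, Ehring, Azmi, and Haasdonk (2025) showed the role of forward invariance in the well-posedness of exact policy iteration on bounded domains. These results do not determine where the least-squares Critics converge.

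In this paper we determine that set for polynomial Critics and one evaluation step with exact integrals. For smooth data they converge almost everywhere on the largest subset $\Omega_T$ of $\Omega$ that is invariant under the *sampled* closed loop. For analytic dynamics and randomly perturbed costs they diverge exponentially at almost every other state under consideration. Thus the sample time does matter.

Divergence also occurs for analytic costs. This is not a matter of missing information, because the data on $\Omega$ then determine the cost function by analytic continuation. We also show that the smoothness needed for a stabilizing update grows with the state dimension, so continuous differentiability is insufficient even on an invariant region.

Several ideas come from elsewhere. The set $\Omega_T$ is a nonlinear version of the maximal admissible set of Gilbert and Tan (1991). Nonconvergence of least squares in ill-posed problems goes back to Seidman (1980). Our divergence result is related to the Runge phenomenon and to the instability of polynomial extrapolation (Demanet & Townsend, 2019; Platte, Trefethen, & Kuijlaars, 2011). The smoothness example uses the focusing effect studied by Pinsky (1994).

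Section 2 formulates the problem. Convergence on $\Omega_T$ is proven in Section 3 and divergence outside it in Section 4. Section 5 treats finite smoothness, and Section 6 gives two examples. Technical proofs are collected in the Appendix.

## 2. Background on least-squares policy evaluation

Consider the system and running cost

$$\dot x=f(x)+g(x)u,\qquad r(x,u)=Q(x)+u^{\mathrm T}Ru,\qquad x\in\mathbb R^n, \tag{1}$$

with $R>0$. Fix a policy $\mu$ and put $F=f+g\mu$. We assume throughout that $f,g,\mu$ are $C^2$, that $f(0)=0$ and $\mu(0)=0$, and that $DF(0)$ is Hurwitz. Let $\mathcal B$ be the region of attraction of the origin.

The training region $\Omega\subset\mathcal B$ is compact and contains the origin in its interior. We fix a compact forward invariant set $K$ with $\Omega\subset K\subset\mathcal B$. It can be chosen to contain any given compact subset of $\mathcal B$. The function $Q$ is continuous and is bounded on $K$ above and below by positive multiples of $|x|^2$.

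The cost function of $\mu$ is

$$V(x)=\int_0^\infty r\big(x(t),\mu(x(t))\big)\,dt,\qquad x(0)=x. \tag{2}$$

It is standard that $V$ is smooth ($C^\infty$), respectively real analytic, on $\mathcal B$ when the data are.

Fix $T>0$, let $\Phi$ be the time-$T$ map of $F$, and define

$$AW=W-W\circ\Phi .$$

The reinforcement measured over one interval starting at $x$ is $AV(x)$.

Let $\mathcal P_N$, $N\ge2$, be the span of the monomials of degrees $2,\dots,N$. Linear terms are omitted so that the improved policy vanishes at the origin. With $\|\cdot\|$ denoting the norm of $L^2(\Omega)$, put

$$S_NW=\arg\min_{p\in\mathcal P_N}\|A(W-p)\|. \tag{3}$$

The Critic and the Actor of Vrabie and Lewis (2009, Eqs. (21) and (22)) are then

$$V_N=S_NV,\qquad \mu_N=-\tfrac12R^{-1}g^{\mathrm T}\nabla V_N. \tag{4}$$

Lemma 2 below shows that the minimizer is unique. Hence $S_N$ is linear, it fixes $\mathcal P_N$, and $\|AS_NW\|\le\|AW\|$.

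**Definition 1** (*Sampled invariant set*). $\Omega_T=\{x\in\Omega:\ \Phi^j(x)\in\Omega\text{ for all }j\ge0\}$.

This set is compact, and it equals $\Omega$ exactly when $\Phi(\Omega)\subset\Omega$.

Constants $c,C>0$ may change from line to line and never depend on $N$. We use the following classical facts about polynomials $p$ of degree at most $N$.

**Fact 1** (*Bernstein*). If $|p|\le b$ on a ball of radius $d$, then $|\nabla p|\le CNb/d$ on the concentric ball of radius $d/2$.

**Fact 2** (*Chebyshev*). The maximum of $|p|+|\nabla p|$ on a fixed compact set is at most $e^{CN}$ times the maximum of $|p|$ on a fixed ball.

**Fact 3** (*Markov, Nikolskii*). On a convex body $E$, $\|p\|_{C^j(E)}\le CN^{n+2j}\|p\|_{L^2(E)}$. This follows from the Markov inequality of Wilhelmsen (1974).

## 3. Convergence of the Critic on $\Omega_T$

### 3.1. Stability of the least-squares problem

We first estimate a polynomial that is close in the mean to a regular function.

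**Lemma 1.** *Let $D$ be a closed ball of radius $\rho$, and let $d(z)$ be the distance from $z$ to $\partial D$. Let $|\alpha|\le2$ and $\gamma=|\alpha|+n/2$. For every polynomial $p$ of degree at most $N$ and every $v\in C^2(D)$,*

$$\max_D d^\gamma|\partial^\alpha p|\le CN^\gamma\|p-v\|_{L^2(D)}+2\rho^\gamma\max_D|\partial^\alpha v|, \tag{5}$$

*where $C$ depends only on $n$.*

The proof is in the Appendix. The next lemma supplies the norm equivalence with explicit dependence on the degree.

**Lemma 2.** *For each compact $E\subset\operatorname{int}\Omega_T$ and all $p\in\mathcal P_N$,*

$$\|p\|_{C^2(E)}+\|p\|_{L^2(\Omega_T)}\le CN^{2+n/2}\|Ap\|. \tag{6}$$

**Proof.** The matrix $D\Phi(0)=e^{T\,DF(0)}$ has spectral radius below one. A linear change of coordinates preserves $\mathcal P_N$. We may therefore assume that $|D\Phi|\le q<1$ on a closed ball $U\subset\Omega$ of radius $\rho$ centered at the origin. Then $\Phi(U)\subset U\subset\Omega_T$ and $|D\Phi^j|\le q^j$ on $U$. The numbers $b_j=\max_U|D^2\Phi^j|$ satisfy $b_{j+1}\le qb_j+Cq^{2j}$, so they are bounded.

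Each $\Phi^i$ is a diffeomorphism onto its image and maps $\Omega_T$ into $\Omega$. The identity $p-p\circ\Phi^j=\sum_{i<j}(Ap)\circ\Phi^i$ therefore gives

$$\|p-p\circ\Phi^j\|_{L^2(\Omega_T)}\le C_j\|Ap\|. \tag{7}$$

Let $a=\max_{|\alpha|=2}\max_{U/2}|\partial^\alpha p|$. Since $p$ vanishes to second order at the origin, $|\nabla p(x)|\le Ca|x|$ and $|p(x)|\le Ca|x|^2$ on $U/2$. If $q^j\le1/2$, the chain rule gives

$$|D^2(p\circ\Phi^j)|\le Ca(q^{2j}+q^jb_j)\le Cq^ja\quad\text{on }U,$$

with $C$ independent of $j$. Apply Lemma 1 on $U$ with $v=p\circ\Phi^j$ and $|\alpha|=2$. Together with (7) it yields

$$a\le CC_jN^{2+n/2}\|Ap\|+Cq^ja .$$

Fix $j$ so large that the last term is at most $a/2$. Then $a\le CN^{2+n/2}\|Ap\|$.

Now choose $j$ with $\Phi^j(\Omega)\subset U/2$. The function $v=p\circ\Phi^j$ satisfies $\|v\|_{C^2(\Omega)}\le Ca$, so (7) gives the $L^2$ bound in (6). Cover $E$ by finitely many balls whose doubles lie in $\Omega_T$. Lemma 1 on the doubled balls, with the same $v$ and all $|\alpha|\le2$, gives the $C^2$ bound. □

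**Remark 1.** Since $\Omega_T$ contains a neighborhood of the origin, $A$ is injective on $\mathcal P_N$. The normal equations are thus nonsingular for every $T>0$, and none of the failures below is caused by a loss of rank.

Combining Lemma 2 near the origin with Fact 2 gives a constant $C_0$ such that

$$\|S_NW\|_{C^1(K)}\le e^{C_0N}\max_K|W|,\qquad N\ge2. \tag{8}$$

### 3.2. Convergence and admissibility

**Lemma 3.** *If $V\in C^k(\mathcal B)$ with $k\ge2$, there are $p_N\in\mathcal P_N$ such that $\|V-p_N\|_{C^j(K)}=o(N^{j-k})$ for $0\le j\le k$.*

The proof is in the Appendix.

**Theorem 1** (*Convergence*).

*i. If $V\in C^k(\mathcal B)$ with $k\ge2$, then for each compact $E\subset\operatorname{int}\Omega_T$,*

$$\|V_N-V\|_{C^2(E)}+\|V_N-V\|_{L^2(\Omega_T)}=o(N^{2+n/2-k}).$$

*ii. If $V$ is smooth, then $V_N\to V$ almost everywhere on $\Omega_T$. On every convex body contained in $\Omega_T$, all derivatives converge uniformly and faster than any power of $1/N$.*

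**Proof.** We have $V_N-p_N=S_N(V-p_N)$, and $\Omega\cup\Phi(\Omega)\subset K$. Hence

$$\|A(V_N-p_N)\|\le\|A(V-p_N)\|=o(N^{-k}).$$

Lemma 2 applied to $V_N-p_N$, together with Lemma 3, proves i.

In ii, $k$ is arbitrary. Thus $\sum_N\|V_N-V\|_{L^2(\Omega_T)}^2<\infty$, which implies convergence almost everywhere. The last assertion follows from Fact 3 applied to $V_N-p_N$. □

**Corollary 1** (*Admissibility*). *Let $V\in C^k(\mathcal B)$ with $k\ge n/2+2$. Let $\Sigma\subset\operatorname{int}\Omega$ be a compact sublevel set of $V$ at a positive level. For every $T>0$ and all large $N$, the policy $\mu_N$ leaves $\Sigma$ invariant and asymptotically stabilizes the origin on $\Sigma$. Its cost on $\Sigma$ is at most $(1+o(1))V$.*

**Proof.** The set $\Sigma$ is invariant under $\Phi$, and finitely many iterations carry a neighborhood of it into $U$. By continuity, $\Sigma\subset\operatorname{int}\Omega_T$.

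Put $\mu^+=-\frac12R^{-1}g^{\mathrm T}\nabla V$ and $|u|_R^2=u^{\mathrm T}Ru$. Both $\nabla V$ and $\nabla V_N$ vanish at the origin. Theorem 1 therefore gives $|\mu_N-\mu^+|_R^2\le\varepsilon_NQ$ on $\Sigma$, with $\varepsilon_N\to0$. Along $f+g\mu_N$,

$$\dot V=-Q-|\mu_N|_R^2-|\mu-\mu^+|_R^2+|\mu_N-\mu^+|_R^2\le-(1-\varepsilon_N)\,r(x,\mu_N).$$

Lyapunov's theorem and integration in time complete the proof. □

## 4. Divergence of the Critic outside $\Omega_T$

In this section $f,g,\mu,Q$ are real analytic. After rescaling the state we assume $K\subset(-\pi,\pi)^n$. For $\xi\in\mathbb Z^n$ let $|\xi|$ denote the maximum norm, and put

$$W_\xi(x)=|x|^2e^{\mathrm i\xi\cdot x}.$$

We extend $S_N$ to complex functions by linearity. A *reading at $x$* is one of the functionals $\ell(W)=W(x)$ or $\ell(W)=v\cdot\nabla W(x)$ with $|v|=1$.

### 4.1. Exponential amplification of a Fourier mode

The argument compares two properties of $S_N$. It reproduces low frequencies almost exactly. On the other hand, it annihilates certain functions that consist almost entirely of low frequencies and do not vanish at the state in question. Their small high-frequency part must therefore be strongly amplified. The next lemma provides these functions.

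**Lemma 4.** *Each $x_0\in K\setminus\Omega_T$ has a neighborhood $O$ and constants $C,C_1$ with the following property. For every reading $\ell$ at a point of $O\cap K$ and every integer $M\ge n+2$, there is a function $H=\sum_\xi h_\xi W_\xi$ such that*

$$AH=0\text{ on }\Omega,\qquad \ell(H)=1,\qquad |h_\xi|\le C, \tag{9}$$

$$\sum_{|\xi|>t}|\xi|\,|h_\xi|\le Ct^{n+1}(C_1M/t)^M\qquad(t\ge1). \tag{10}$$

**Proof.** Choose $j\ge0$ with $y=\Phi^j(x_0)\notin\Omega$. Let $U\subset\Omega$ be the invariant neighborhood of the origin from Lemma 2, and choose $J\ge j$ with $\Phi^{J+1}(\Omega)\subset U$.

The orbit of $x_0$ tends to the origin and is not periodic. Hence some closed ball $D$ centered at $y$ misses $\Omega$ and all $\Phi^i(x_0)$ with $i\le J$, $i\ne j$.

We use Ehrenpreis's cutoff functions (Hörmander, 1990, Theorem 1.4.2). Given a compact subset of an open set and an integer $M$, there is a smooth function equal to one on the compact set, supported in the open set, and satisfying

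$$|\partial^\alpha\chi|\le C(CM)^{|\alpha|},\qquad|\alpha|\le M, \tag{11}$$

with $C$ independent of $M$. Let $\chi$ be such a function, supported in $D$ and equal to one on the concentric ball of half the radius. Let $\tilde\chi$ be another, equal to one on a fixed neighborhood of $K$ and supported in a fixed compact subset of $\mathcal B\cap(-\pi,\pi)^n$. For an affine function $\lambda$, put

$$G=\lambda\chi,\qquad H=\tilde\chi\sum_{i=0}^JG\circ\Phi^i .$$

Since $G$ vanishes on $\Omega$, we have $AH=G-G\circ\Phi^{J+1}=0$ on $\Omega$, and $H=0$ on $U$.

On a small neighborhood $O$ of $x_0$, independent of $M$, we have $H=\lambda\circ\Phi^j$. The matrix $D\Phi^j$ is invertible. We can therefore choose $\lambda$ so that $\ell(H)=1$, with coefficients bounded uniformly over all readings in $O$.

The function $h=H/|x|^2$ is smooth and uniformly bounded. It is supported in a fixed compact subset of $(\mathcal B\setminus\{0\})\cap(-\pi,\pi)^n$. Let $h_\xi$ be its Fourier coefficients. This gives (9).

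To bound the derivatives of order $M$ at a point of the support, replace each cutoff by its Taylor polynomial of order $M$ at the point where it is evaluated. These derivatives do not change. The maps $\Phi^i$ and the function $1/\sum_lx_l^2$ are holomorphic on a polydisc of fixed radius about the point. By (11), the modified function is holomorphic there and bounded by $e^{CM}$. Cauchy's estimate gives

$$|\partial_l^Mh|\le M!\,C^M\le(C_1M)^M,\qquad l=1,\dots,n.$$

Hence $|h_\xi|\le(C_1M/|\xi|)^M$ for $\xi\neq0$, and summation proves (10). □

**Lemma 5.** *With $x_0$ and $O$ as above, there are $c,L,N_0>0$ such that, for every reading $\ell$ at a point of $O\cap K$,*

$$\max_{|\xi|\le LN}|\ell(S_NW_\xi)|\ge e^{cN},\qquad N\ge N_0. \tag{12}$$

**Proof.** Choose $\theta\in(0,1)$ with $en\pi\theta\le e^{-C_0-1}$. Put $\beta=\theta/(eC_1)$ and $M=\lfloor\beta N\rfloor$. Choose $L>1$ with $(\theta/(eL))^\beta\le e^{-C_0-1}$, and take $H$ from Lemma 4. Since $AH=0$ on $\Omega$, we have $S_NH=0$. By (8),

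$$\sum_\xi h_\xi\,\ell(S_NW_\xi)=0. \tag{13}$$

We split this sum into three ranges.

*The range $|\xi|\le\theta N$.* Let $p_\xi\in\mathcal P_N$ be the Taylor polynomial of $W_\xi$ of degree $N$ at the origin. On $K$ we have $|\xi\cdot x|\le n\pi\theta N$, so

$$\|W_\xi-p_\xi\|_{C^1(K)}\le CN(en\pi\theta)^N .$$

Since $S_Np_\xi=p_\xi$, (8) gives $|\ell(S_NW_\xi)-\ell(W_\xi)|\le CNe^{-N}$. There are $O(N^n)$ such modes. Moreover, (10) gives

$$\sum_{|\xi|>\theta N}|\xi|\,|h_\xi|\le CN^{n+1}e^{-\beta N}. \tag{14}$$

As $|\ell(W_\xi)|\le C(1+|\xi|)$, this range contributes $\ell(H)+o(1)=1+o(1)$ to (13).

*The range $|\xi|>LN$.* By (8) and (10), its contribution has modulus at most

$$Ce^{C_0N}N^{n+1}\big(\theta/(eL)\big)^M=o(1).$$

*The range $\theta N<|\xi|\le LN$.* By (13), its contribution has modulus at least $1/2$ for large $N$. Comparison with (14) proves (12) with $c=\beta/2$. □

### 4.2. The set of convergence

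Let $a_\xi,b_\xi$ be independent and uniformly distributed on $[-1,1]$. Define

$$W(x)=|x|^2\sum_{\xi\in\mathbb Z^n}\omega_\xi\big(a_\xi\cos\xi\cdot x+b_\xi\sin\xi\cdot x\big),\qquad Q_\varepsilon=Q-\varepsilon F\cdot\nabla W. \tag{15}$$

The weights $\omega_\xi=e^{-\sqrt{|\xi|}}$ make $Q_\varepsilon$ smooth. The weights $\omega_\xi=e^{-\delta|\xi|}$, $\delta>0$, make it real analytic.

In either case we fix any $\varepsilon>0$ small enough that $|Q_\varepsilon-Q|\le Q/2$ on $K$ for all values of the coefficients. The cost function of $\mu$ for $Q_\varepsilon$ is $V+\varepsilon W$. In the next theorem, $V_N$ and $\mu_N$ refer to this perturbed problem. By Lemma 3, its minimal residual tends to zero faster than any power of $1/N$.

**Theorem 2** (*Set of convergence*).

*i. Let $\omega_\xi=e^{-\sqrt{|\xi|}}$. With probability one, the following holds for almost every $x\in K$. If $x\in\Omega_T$, then $V_N(x)\to V(x)+\varepsilon W(x)$. If $x\notin\Omega_T$, then*

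$$\liminf_{N\to\infty}\frac1N\log|V_N(x)|>0,$$

*and the same is true of $|\mu_N(x)|$ provided $g(x)\ne0$.*

*ii. For each compact $E\subset K\setminus\Omega_T$ there are $c,\delta_0>0$ with the following property. Let $\omega_\xi=e^{-\delta|\xi|}$ with $0<\delta\le\delta_0$. With probability one, for almost every $x\in E$, we have $|V_N(x)|\ge e^{cN}$ for all large $N$. The same is true of $|\mu_N(x)|$ provided $g(x)\ne0$.*

**Proof.** Convergence on $\Omega_T$ follows from Theorem 1.

Fix $x\in K\setminus\Omega_T$ and a reading $\ell$ at $x$, and take $c,L$ from Lemma 5. In case ii these constants can be chosen uniformly on $E$ by compactness, and we set $\delta_0=c/(4L)$. In both cases $\omega_\xi\ge e^{-cN/4}$ for $|\xi|\le LN$ and large $N$.

The number $\ell(V_N)$ is an affine function of the random coefficients. By (12), one of them enters with a factor of modulus at least $\frac\varepsilon2e^{3cN/4}$. Conditioning on all the others gives

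$$\Pr\{|\ell(V_N)|\le e^{cN/2}\}\le\frac2\varepsilon e^{-cN/4}.$$

By the Borel–Cantelli lemma, almost surely $|\ell(V_N)|>e^{cN/2}$ for all large $N$.

Apply this to the value at $x$. When $g(x)\ne0$, apply it also to the derivative along the first nonzero column of $g(x)$. Fubini's theorem now gives both assertions, after decreasing $c$. □

**Corollary 2** (*Admissible sample times*). *Let $\Omega$ be a convex body. Then $V_N\to V$ uniformly on $\Omega$ for every analytic $Q$ satisfying the assumptions of Section 2 if and only if $\Phi(\Omega)\subset\Omega$.*

**Proof.** If $\Phi(\Omega)\subset\Omega$, apply Theorem 1.ii. Otherwise, since $\Omega$ is the closure of its interior, it contains a closed ball $E$ with $\Phi(E)\cap\Omega=\emptyset$. Apply Theorem 2.ii to $E$. □

The divergence also destroys the improvement step.

**Corollary 3.** *Suppose that $\Omega$ is a convex body, $\Phi(\Omega)\not\subset\Omega$, and $g\not\equiv0$. There are analytic costs $Q_\varepsilon$, arbitrarily close to $Q$ on $K$, for which the following holds for all large $N$. From some initial state in $\Omega$, the policy $\mu_N$ spends control energy $\int\mu_N^{\mathrm T}R\mu_N\,dt\ge e^{cN}$.*

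The proof is in the Appendix.

**Remark 2.** Every sufficiently large $T$ satisfies $\Phi(\Omega)\subset\Omega$. If some trajectory leaves $\Omega$, every sufficiently small $T$ violates it, because a sample then falls within the excursion. A long interval thus repairs the Critic on $\Omega$. By Theorem 2 it does not repair the Actor outside $\Omega$, which is why Corollary 1 is stated on sublevel sets.

**Remark 3.** Theorem 2.ii cannot be extended to entire cost functions. If $V$ is entire, its Taylor polynomials converge on $K$ faster than any exponential. Then (8) gives $V_N\to V$ on all of $K$, for every $T$. Benchmarks with polynomial cost functions therefore cannot reveal the phenomenon.

## 5. Smoothness required for a stabilizing update

Corollary 1 asks for about $n/2$ more derivatives than are needed to linearize the improved policy. This cannot be avoided.

**Theorem 3.** *Let $n\ge2$, $T>0$, and let $k$ be an integer with $2\le k<(n+3)/2$. Consider $\dot x=-x+u$ with $R=I$ and $\mu=0$, and let $\Omega$ be the closed unit ball. There is a running cost $Q\ge|x|^2/2$, equal to $|x|^2$ near the origin, such that $V\in C^k$ and the origin is unstable under $\mu_N$ for infinitely many $N$.*

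**Proof.** Put $q=e^{-T}$. The operator $A$ multiplies homogeneous polynomials of degree $j$ by $1-q^j$, so it maps $\mathcal P_N$ onto itself. Therefore $AS_NW$ is the orthogonal projection of $AW$ onto $\mathcal P_N$.

Let $X$ be the Banach space of $C^k$ functions on $\mathbb R$ supported in $[1/4,1/2]$. For $\psi\in X$ put

$$w(x)=x_1x_2\,\psi(|x|^2),\qquad W(x)=\sum_{j\ge0}w(q^jx).$$

The sum has a uniformly bounded number of nonzero terms. Thus $W$ is $C^k$, vanishes for $|x|<1/2$, and has $x\cdot\nabla W$ bounded. Also $AW=w$.

By orthogonality of spherical harmonics, the projection of $w$ onto all polynomials of degree at most $N$ is $x_1x_2\psi_m(|x|^2)$, where $m=\lfloor N/2\rfloor-1$. Here $\psi_m$ is the projection of $\psi$ onto polynomials of degree at most $m$ in $L^2([0,1],t^s\,dt)$, with $s=n/2+1$. This projection of $w$ lies in $\mathcal P_N$. Consequently the quadratic part of $S_NW$ is

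$$\frac{\psi_m(0)}{1-q^2}\,x_1x_2. \tag{16}$$

The orthonormal polynomials for this weight are the Jacobi polynomials $\pi_m(t)=\sqrt{2m+s+1}\,P_m^{(0,s)}(2t-1)$. They satisfy

$$|\pi_m(0)|=\sqrt{2m+s+1}\binom{m+s}{m}\ge cm^{(n+3)/2}.$$

By Darboux's formula (Szegő, 1975, Theorem 8.21.8), on compact subintervals of $(0,1)$ one has

$$\pi_m(t)=B(t)\cos\big(m\arccos(2t-1)+\vartheta(t)\big)+O(1/m),$$

with $B>0$ and $\vartheta$ smooth. Fix a nonzero smooth $\chi\ge0$ in $X$. Then $\int\chi\pi_m^2t^s\,dt\ge c$ for large $m$, and Fact 1 gives $\|\chi\pi_m\|_{C^k}\le Cm^k$. Testing on $\chi\pi_m$ shows that the functional

$$\psi\mapsto\psi_m(0)-\psi_{m-1}(0)=\pi_m(0)\int_0^1\psi\,\pi_m\,t^s\,dt$$

has norm at least $cm^{(n+3)/2-k}$ on $X$. These norms tend to infinity. By uniform boundedness, there is $\psi\in X$ for which $\psi_m(0)$ is unbounded.

Take this $\psi$ and set $Q=|x|^2+\varepsilon\,x\cdot\nabla W$, with $\varepsilon>0$ so small that $Q\ge|x|^2/2$. Then $V=|x|^2/2+\varepsilon W$. By (16), the linearization of $-x+\mu_N(x)$ at the origin has the eigenvalues

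$$-\frac32\pm\frac{\varepsilon\,\psi_m(0)}{2(1-q^2)}.$$

One of them is positive for infinitely many $N$. □

For even $n$, Theorem 3 covers $k=n/2+1$ and Corollary 1 covers $k=n/2+2$. The least integer order of smoothness that suffices for all systems is therefore exactly $n/2+2$. For odd $n\ge3$, only the order $k=(n+3)/2$ remains undecided.

**Remark 4.** In Theorem 3 the region is invariant, and adding linear activation functions does not change $V_N$. Hence Corollary 2 of Vrabie and Lewis (2009) fails already for $n=2$ and $V\in C^2$, if its completeness hypothesis is read as the $C^1$ density supplied by the Weierstrass theorem. Theorem 1 and Corollary 1 give a valid replacement.

## 6. Examples

### 6.1. Example 1

Let the closed loop be

$$\dot x_1=-0.1x_1+x_2,\qquad\dot x_2=-x_1-0.1x_2,$$

with $\Omega=[-1,1]^2$. The map $\Phi$ is a rotation through the angle $T$ scaled by $e^{-0.1T}$. By Corollary 2, the Critic converges on $\Omega$ for all analytic costs exactly when

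$$e^{-0.1T}\big(|\cos T|+|\sin T|\big)\le1 .$$

This fails for $T=0.1$, holds for $T=\pi/2$, fails again for $T=3\pi/4$, and holds for all $T\ge5\ln2$. The good sample times do not form an interval.

### 6.2. Example 2

The second example of Vrabie and Lewis (2009) uses $\Omega=[-1,1]^2$ and $T=0.1$. Under its optimal policy the system is

$$\dot x_1=-x_1+x_2+2x_2^3,\qquad \dot x_2=-\tfrac12(x_1+x_2)-\tfrac12(x_2+2x_2^3)\sin^2x_1 .$$

The origin is globally asymptotically stable and has a Hurwitz linearization.

On the rectangle $[1,1.2]\times[0.74,1]$ we have $0.35\le\dot x_1\le2$ and $-2.6\le\dot x_2<0$. The trajectory from $(1,1)$ therefore stays in this rectangle up to time $0.1$, and $x_1(0.1)\ge1.035$. Thus $\Phi(\Omega)\not\subset\Omega$.

The cost function $\frac12x_1^2+x_2^2+x_2^4$ is a polynomial, so the Critic recovers it exactly for $N\ge4$. Nevertheless, Theorem 2 and Corollary 3 apply to this policy. After an arbitrarily small analytic change of $Q$, the Critic diverges exponentially almost everywhere on a ball in $\Omega$. The worst-case control energy of the updated policy on $\Omega$ then grows exponentially with the degree.

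## 7. Conclusions

For analytic dynamics and randomly perturbed smooth costs, the polynomial least-squares Critic converges, up to a null set, exactly at the states whose sampled trajectories remain in the training region. On convex regions this gives a necessary and sufficient condition on the sample time for convergence with all analytic costs. We have also found, in even dimensions, the exact order of smoothness that guarantees a stabilizing update.

The results concern one evaluation and improvement step with exact integrals. They do not address finite data sets or an unlimited number of iterations at a fixed degree. It remains open whether the divergence of Theorem 2 occurs for a polynomial plant with a quadratic running cost.

## Appendix

**Proof of Lemma 1.** We may assume $\partial^\alpha p\not\equiv0$. Let $z$ maximize $d^\gamma|\partial^\alpha p|$, and put $d=d(z)$ and $b=|\partial^\alpha p(z)|$.

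On the ball of radius $d/2$ about $z$ we have $|\partial^\alpha p|\le2^\gamma b$. By Fact 1, $\partial^\alpha p$ has constant sign and modulus at least $b/2$ on the ball of radius $\sigma=cd/N$ about $z$.

Let $\kappa\ge0$ be a standard mollifier of integral one supported in this ball, so that $\|\partial^\alpha\kappa\|_{L^2}\le C\sigma^{-\gamma}$. Integration by parts gives

$$\frac b2\le\Big|\int\kappa\,\partial^\alpha p\Big|\le C\sigma^{-\gamma}\|p-v\|_{L^2(D)}+\max_D|\partial^\alpha v|.$$

Multiplying by $2d^\gamma$ proves (5). □

**Proof of Lemma 3.** Multiply $V$ by a cutoff that equals one near $K$ and is supported in $\mathcal B$. The theorem of Bagby, Bos, and Levenberg (2002) states that a compactly supported $C^k$ function has polynomial approximations $\tilde p_N$ of degree at most $N$ whose derivatives of order $j\le k$ have error $o(N^{j-k})$ on a fixed compact set.

Since $V(0)=0$ and $\nabla V(0)=0$, we get $\tilde p_N(0)=o(N^{-k})$ and $\nabla\tilde p_N(0)=o(N^{1-k})$.

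Choose $\rho$ with $K\subset[-\rho/2,\rho/2]^n$, and let $m$ be the largest odd integer not exceeding $N$. The polynomial

$$\tau(t)=\frac\rho m\sin\big(m\arcsin(t/\rho)\big)$$

has degree $m$ and satisfies $\tau(0)=0$ and $\tau'(0)=1$. On $[-\rho/2,\rho/2]$ it obeys $|\tau^{(j)}|\le CN^{j-1}$. Hence

$$p_N=\tilde p_N-\tilde p_N(0)-\sum_l\partial_l\tilde p_N(0)\,\tau(x_l)$$

belongs to $\mathcal P_N$ and has the required accuracy. □

**Proof of Corollary 3.** Apply Theorem 2.ii to the ball $E$ from the proof of Corollary 2. The analytic function $g$ is nonzero almost everywhere. We thus obtain a cost $Q_\varepsilon$ and a point $x_0\in\operatorname{int}\Omega$ with $|\mu_N(x_0)|\ge e^{cN}$ for all large $N$.

Choose a closed ball $D\subset\Omega$ centered at $x_0$, so small that the Taylor polynomial of $g$ of degree $j$ approximates $g$ on $D$ within $Ce^{-j}$. By (8), $|\nabla V_N|\le Ce^{C_0N}$ on $D$. Taking $j=\lceil C_0N\rceil$ shows that $\mu_N=\nu_N+O(1)$ on $D$, where $\nu_N$ is a polynomial of degree at most $CN$.

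Let $z$ maximize $d|\nu_N|$, where $d$ is the distance to $\partial D$, and put $b=|\nu_N(z)|$. Then $d(z)b\ge e^{cN}/C$, and in particular $b\to\infty$. As in Lemma 1, for large $N$ we have $b/3\le|\mu_N|\le3b$ on a ball of radius $d(z)/(CN)$ about $z$.

The closed-loop speed in that ball is at most $Cb$. The trajectory from $z$ therefore remains there for a time of at least $d(z)/(CNb)$. It spends control energy of at least $d(z)b/(CN)\ge e^{cN}/(CN)$. Decreasing $c$ completes the proof. □

## References

Abu-Khalaf, M., & Lewis, F. L. (2005). Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach. *Automatica*, 41, 779–791.

Bagby, T., Bos, L., & Levenberg, N. (2002). Multivariate simultaneous approximation. *Constructive Approximation*, 18, 569–577.

Beard, R., Saridis, G., & Wen, J. (1997). Galerkin approximations of the generalized Hamilton–Jacobi–Bellman equation. *Automatica*, 33, 2159–2177.

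Cao, W., & Pan, W. (2024). Impact of computation in integral reinforcement learning for continuous-time control. arXiv:2402.17375.

Demanet, L., & Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 297–331.

Ehring, T., Azmi, B., & Haasdonk, B. (2025). On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems. arXiv:2507.09994.

Gilbert, E. G., & Tan, K. T. (1991). Linear systems with state and control constraints: The theory and application of maximal output admissible sets. *IEEE Transactions on Automatic Control*, 36, 1008–1020.

Hörmander, L. (1990). *The analysis of linear partial differential operators I* (2nd ed.). Springer.

Liu, J. (2026). Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton–Jacobi–Bellman equations. arXiv:2603.19545.

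Mou, W., & Zhu, Y. (2024). On Bellman equations for continuous-time policy evaluation I: Discretization and approximation. arXiv:2407.05966.

Pinsky, M. A. (1994). Pointwise Fourier inversion and related eigenfunction expansions. *Communications on Pure and Applied Mathematics*, 47, 653–681.

Platte, R. B., Trefethen, L. N., & Kuijlaars, A. B. J. (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review*, 53, 308–318.

Seidman, T. I. (1980). Nonconvergence results for the application of least-squares estimation to ill-posed problems. *Journal of Optimization Theory and Applications*, 30, 535–547.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). American Mathematical Society.

Vrabie, D., & Lewis, F. (2009). Neural network approach to continuous-time direct adaptive optimal control for partially unknown nonlinear systems. *Neural Networks*, 22, 237–246.

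Wallace, B. A., & Si, J. (2024). Continuous-time reinforcement learning control: A review of theoretical results, insights on performance, and needs for new designs. *IEEE Transactions on Neural Networks and Learning Systems*, 35.

Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. *Journal of Approximation Theory*, 11, 216–220.

You, H., Molu, L., & Abraham, I. (2025). Is Bellman equation enough for learning control? arXiv:2503.02171.
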